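# Penalised cost approaches do not overestimate the number of changepoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency results for changepoint estimators that minimise a residual sum of squares plus a linear penalty assume that every true change is strong enough to be found. We ask what can be trusted without this assumption. For $T$ observations with standard Gaussian noise and penalty $(2+\epsilon)\log T$, we show that every estimated changepoint can be assigned its own true changepoint, with probability tending to one uniformly over all mean vectors. The estimated number of changes is therefore a lower confidence bound for the true number, whatever their number, size and spacing. The result covers changes in mean, changes in slope, discrete splines of any degree, and spikes with any decay rate. The constant 2 cannot be lowered, and the worst-case probability of overestimation is $T^{-\epsilon/2+o(1)}$. We also show that, for every data set, the penalised count lies between the counts of a multiscale constrained estimator at two thresholds of bounded ratio.

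## 1 Introduction

Estimating the number of changepoints by penalised least squares goes back to Yao (1988). Exact algorithms are now available for changes in mean (Killick et al., 2012), changes in slope (Fearnhead et al., 2019) and spikes followed by exponential decay (Jewell and Witten, 2018).

Zheng, Eckley and Fearnhead (2019) gave a common theory for these three problems, with penalty $(2+\epsilon)\log T$ and $o(\log T)$ changes. It rests on two local conditions. The first limits the gain from fitting too many changes, and the second requires each true change to be strong. Their proof needs both, even to exclude overestimation. Signal conditions also appear in Wang et al. (2020) and in the recent analysis of changes in slope by Do et al. (2026). Such conditions cannot be checked from the data. This raises a question: *is control of the noise alone enough to stop the estimator from reporting more changes than there are?*

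There are reasons for doubt. When some changes in slope are missed, the fitted changes need not lie near true ones, and continuity passes errors from one segment to the next. Moreover, $m+1$ fitted changes can alternate with $m$ true ones, so that no short stretch of data is visibly overfitted. The usual comparison of the fit with the truth bounds the estimated number only by a multiple of $m$, as in general $L_0$ regression (Zhang and Zhang, 2012). It excludes a single extra change only for penalties of order $m\log T$.

One-sided guarantees, in the sense of Donoho (1988), are known for methods designed to give them. These include multiscale constrained estimators (Davies and Kovac, 2001; Frick et al., 2014), intervals of significance (Fryzlewicz, 2024; Gavioli-Akilagun and Fryzlewicz, 2025) and conformal bounds (Hore and Ramdas, 2026). The closest result is that of Verzelen et al. (2023). For changes in mean, they show that least squares with a multiscale penalty, which depends on the segment lengths, gives no spurious changes even when weak changes are present. We know of no such guarantee for penalised estimators of slopes or spikes, nor of one with the sharp linear penalty for changes in mean.

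Our first contribution is a deterministic theorem that excludes spurious changes using conditions with no reference to signal strength. Its main tool is a way of crossing from the fitted signal to the true one without creating a changepoint.

Our second contribution is to verify these conditions. For Gaussian noise this answers the question positively, with the best possible constant and error exponent, and the variance may be unknown. For arbitrary data it shows that penalised and multiscale constrained estimators bound each other's number of changes.

## 2 General Framework

### 2.1 Problem setup

We observe $x=f+\xi\in\mathbb R^T$, with signal $f$ and noise $\xi$. Let $B$ be the backshift operator, and let
$$D=(1-\alpha B)^r,\qquad 1\le r<T,\quad 0<\alpha\le1,\quad\text{where } r=1\text{ or }\alpha=1 .$$
The changepoints of a vector $g$, and their number, are
$$\tau(g)=\{t\in\{r+1,\dots,T\}:(Dg)_t\ne0\},\qquad m(g)=|\tau(g)|.$$
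Thus a change is indexed by the first time at which the previous pattern fails. Taking $r=\alpha=1$ gives changes in mean. Taking $r=2$, $\alpha=1$ gives continuous changes in slope, and larger $r$ gives discrete splines of degree $r-1$. Taking $r=1$, $\alpha<1$ gives spikes with decay rate $\alpha$.

For $\beta>0$, let $\hat f=\hat f_\beta(x)$ be any minimiser of
$$\|x-g\|^2+\beta\, m(g).$$
Write $E=\tau(\hat f)=\{\hat\tau_1<\dots<\hat\tau_{\hat m}\}$, $F=\tau(f)$ and $m^*=|F|$. Set $\hat\tau_j=1$ for $j\le0$ and $\hat\tau_j=T+1$ for $j>\hat m$.

We say that $E$ is **matched** by $F$ if there are points $t_1<\dots<t_{\hat m}$ of $F$ with
$$\hat\tau_{j-r}<t_j<\hat\tau_{j+r},\qquad j=1,\dots,\hat m .$$
Each estimated change then has its own true change, lying between its $r$-th neighbours. In particular $\hat m\le m^*$.

All intervals of time below are intervals of integers, and $\langle\cdot,\cdot\rangle_G$ and $\|\cdot\|_G$ denote sums over $G$. Let $\mathcal P$ be the kernel of $D$ on $\mathbb Z$. It consists of the polynomials of degree less than $r$ if $\alpha=1$, and of the multiples of $\alpha^t$ if $r=1$. An *atom* is a vector $p1_G$, where $p\in\mathcal P$ and $G\subset\{1,\dots,T\}$ is an interval. Let $\Pi_G$ be the orthogonal projection onto $\{p1_G:p\in\mathcal P\}$, and define the scan norm
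$$\|v\|_*=\max_G\|\Pi_Gv\|=\max\{\langle v,w\rangle: w\text{ an atom},\ \|w\|\le1\}.$$
Restricting a vector to an interval does not increase this norm.

**Lemma 2.1.** We have $\|x-\hat f\|_*\le\sqrt{2r\beta}$.

For changes in mean, bounds of this kind appear in Boysen et al. (2009).

### 2.2 Local region conditions

We form local regions from the true and estimated changes together. Write $E\cup F=\{u_1<\dots<u_N\}$, and set $u_0=1$ and $u_{N+1}=T+1$. The *regions* are $S_i=[u_i,u_{i+1})$. We write $S_{a:b}=[u_a,u_b)$ for a union of $b-a$ consecutive regions.

Let $h=\hat f-f$. Put $S_0^+=S_0$ and $S_i^+=(u_i-r,u_{i+1})$ for $i\ge1$. Then $S_i^+$ has at least $r$ points, and on it $h$ agrees with a unique $p_i\in\mathcal P$. By Lemma 2.1,
$$\|h\|_{S_i^+}\le\|h\|_*\le\sqrt{2r\beta}+\|\xi\|_* .\tag{2.1}$$

The conditions involve an integer $k\ge1$ and constants $\delta\in(0,1)$ and $\kappa>0$.

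**Condition 2.1.** We have $\|\xi\|_*^2\le k\beta$, and any $k$ consecutive points among $u_1,\dots,u_N$ include a point of $F$.

**Condition 2.2.** For all $0\le a<b\le N+1$,
$$\langle\xi,h\rangle_{S_{a:b}}\le(1-\delta)\sqrt\beta\,\|h\|_{S_{a:b}}+\kappa\beta(b-a).$$

The first condition is crude, since $k$ may be large. The second allows the noise one large contribution in each run of regions, and a small further contribution per region.

### 2.3 Global control of spurious changes

**Theorem 2.1.** For every $r$, $k$ and $\delta$ there is $\kappa=\kappa(r,k,\delta)>0$ such that, if Conditions 2.1 and 2.2 hold, then $E$ is matched by $F$.

The proof is in Appendix A, and the idea is as follows. Switching abruptly from $\hat f$ to $f$ costs up to $r$ changepoints. At certain regions, which we call joints, the switch can instead be absorbed by changepoints that are already present. This costs little in fit if $h$ is small at the joint.

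We cut the data into blocks at such joints. If there are too many estimated changes, then some block has too many, and we replace $\hat f$ by $f$ on that block. The block may be long and collect many noise terms. But then it contains proportionally many joints where $h$ is not small, and removing the error there pays for the noise.

## 3 Applications

The results below apply to all the models of Section 2.1. No constant depends on $\alpha$, which may therefore vary with $T$. Proofs are in Appendix B.

### 3.1 Gaussian noise

Here $\xi\sim N(0,I_T)$.

**Proposition 3.1.** Fix $r$, $\epsilon>0$ and $0<\gamma<\epsilon/2$. There are $k$ and $\delta$ with the following property. For every $\kappa>0$, every $T\ge T_0(r,\epsilon,\gamma,\kappa)$ and every $f\in\mathbb R^T$, with probability at least $1-4T^{-\gamma}$, Conditions 2.1 and 2.2 hold for all $\beta\ge(2+\epsilon)\log T$ and all minimisers.

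Combining this with Theorem 2.1 gives our main result.

**Theorem 3.1.** Let $\epsilon>0$, $0<\gamma<\epsilon/2$ and $T\ge T_0(r,\epsilon,\gamma)$. For every $f\in\mathbb R^T$,
$$\mathbb P\Big(\tau(\hat f_\beta)\text{ is matched by }\tau(f)\text{ for all }\beta\ge(2+\epsilon)\log T\Big)\ge1-4T^{-\gamma}.$$
In particular, $\hat m\le m^*$ for all these penalties with the same probability.

Both the constant and the exponent are sharp.

**Proposition 3.2.** For every $\beta>0$,
$$\sup_f\mathbb P(\hat m>m^*)\ge1-\mathbb P(\chi_1^2\le\beta)^{\lfloor T/(r+1)\rfloor}.$$

**Corollary 3.1.** Fix $\epsilon>0$ and let $T\to\infty$. If $\beta=(2+\epsilon)\log T$, then
$$\sup_f\mathbb P(\hat m>m^*)=T^{-\epsilon/2+o(1)}.$$
If $\beta\le2\log T-(1+\epsilon)\log\log T$, the supremum tends to one.

For changes in mean and for spikes, Theorem 3.1 says that any $j$ consecutive estimated changes enclose at least $j-2$ true ones. For changes in slope they enclose at least $j-4$. Over the whole series nothing is subtracted. These statements hold simultaneously, so the stretch of data, and the penalty within the stated range, may be chosen after seeing the data.

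Signal strength matters only for the reverse inequality. On the event of Proposition 3.1, (2.1) gives $\|\hat f-f\|_*\le C\sqrt\beta$. Hence $\hat m=m^*$ whenever $f$ is further than $C\sqrt\beta$, in scan norm, from every vector with fewer changes.

### 3.2 Unknown variance

Let $\xi\sim N(0,\sigma^2I_T)$, and let $d$ be the Euclidean norm of the coefficient vector of $D$. The usual robust estimator of $\sigma$ is
$$\hat\sigma=\frac{\operatorname{median}_t|(Dx)_t|}{d\,\Phi^{-1}(3/4)}.$$
It need not be consistent for an arbitrary signal, but it errs on the safe side.

**Corollary 3.2.** Let $\beta=(2+\epsilon)\hat\sigma^2\log T$, $0<\gamma<\epsilon/2$ and $T\ge T_0(r,\epsilon,\gamma)$. For every $f$ and every $\sigma>0$, $E$ is matched by $F$ with probability at least $1-5T^{-\gamma}$.

### 3.3 Arbitrary data and multiscale estimators

With a larger constant, no model for the noise is needed.

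**Theorem 3.2.** There is a constant $C_r$, depending only on $r$, such that for all $x,f\in\mathbb R^T$ and all positive $\beta\ge C_r\|x-f\|_*^2$, the set $\tau(\hat f_\beta(x))$ is matched by $\tau(f)$.

Thus dependent or heavy-tailed noise requires only a bound on its scan norm. We may also choose $f$ to depend on $x$. Define
$$m^{\rm ms}(x,\lambda)=\min\{m(g):\|x-g\|_*\le\lambda\}.$$
For changes in mean, this is a version of the count of Frick et al. (2014) that tests all intervals at a common threshold.

**Corollary 3.3.** For every $x\in\mathbb R^T$ and $\beta>0$,
$$m^{\rm ms}\big(x,\sqrt{2r\beta}\big)\le m\big(\hat f_\beta(x)\big)\le m^{\rm ms}\big(x,\sqrt{\beta/C_r}\big).$$
Moreover, if $\|x-y\|_*^2\le\beta$ and $\beta'\ge C_r(1+\sqrt{2r})^2\beta$, then the changes of $\hat f_{\beta'}(x)$ are matched by those of $\hat f_\beta(y)$.

The second statement is useful under misspecification. If $y$ is an arbitrary mean, such as a smooth curve, the noisy fit has no more changes than the noiseless fit at a constant fraction of the penalty.

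## 4 Discussion

The penalty $(2+\epsilon)\log T$, which Zheng et al. (2019) justified for a few strong changes, protects against spurious changes for every signal. Existing exact algorithms therefore already return an asymptotic lower confidence bound for the number of changes.

The results have three limitations. First, we have not optimised $T_0$ or $C_r$, and the proofs do not give a practical finite-sample calibration. Second, the Schwarz penalty $2\log T$ falls between the two cases of Corollary 3.1, and we do not know whether it has the uniform guarantee. Third, our competing fits need not respect a minimum segment length or a sign constraint on spikes, so those variants would need a further argument.

## Appendix A: Proofs of Section 2

Here $C$ denotes constants that depend only on $r$ and $k$. We write $1_{<u}$ for the indicator of $\{t<u\}$, and similarly for other inequalities. Two elementary lemmas about $\mathcal P$ are proved in Appendix C.

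*Proof of Lemma 2.1.* An atom has at most $2r$ changepoints. Adding $\Pi_G(x-\hat f)$ to $\hat f$ lowers the residual sum of squares by $\|\Pi_G(x-\hat f)\|^2$. By optimality this is at most $2r\beta$. ∎

**Lemma A.1.** Let $g=\hat f-h1_J+w$, where $J$ is an interval and $w$ is a sum of atoms whose norms add up to at most $\omega$. Then
$$\beta\{\hat m-m(g)\}\le2\langle\xi,h\rangle_J-\|h\|_J^2+\omega^2+2\omega\big(2\sqrt{2r\beta}+\|\xi\|_*\big).$$

*Proof.* Let $v=x-\hat f+h1_J$. Since $x-\hat f=\xi-h$,
$$\|v\|^2-\|x-\hat f\|^2=2\langle\xi,h\rangle_J-\|h\|_J^2 .$$
Also $\|x-g\|^2=\|v-w\|^2\le\|v\|^2+\omega^2+2\omega\|v\|_*$. Lemma 2.1 and (2.1) give $\|v\|_*\le2\sqrt{2r\beta}+\|\xi\|_*$. The claim follows from the optimality of $\hat f$. ∎

We now describe how to cross from one signal to the other. Let $(\phi,\psi)$ be $(\hat f,f)$ or $(f,\hat f)$. Given an index $i$ and a correction $w$, define $\mu$ on $\{r+1,\dots,T\}$ by
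$$D\big(\phi1_{<u_i}+\psi1_{\ge u_i}+w\big)=(D\phi)1_{\le u_i}+(D\psi)1_{>u_i}+\mu .\tag{A.1}$$
If $w=0$, then $\mu$ is supported on
$$X_i=[u_i,u_i+r)\cap\{r+1,\dots,T\}.$$
Note that $|X_i|\le r$ and $X_0=X_{N+1}=\varnothing$.

Put $n=rk$ and $M=8n$. A *window* is a set of at most $M$ consecutive points $u_c,\dots,u_d$, with $1\le c<d\le N$, of which at least $2n$ lie in $E$. A *joint* of the window is an index $i\in[c,d)$ that maximises $\sum_{t\in S_i}\alpha^{2t}$. When $\alpha=1$, this selects a longest region.

**Lemma A.2.** Assume Condition 2.1, and let $i$ be a joint of the window $u_c,\dots,u_d$. There is a correction $w$, which is a sum of at most $M$ atoms each of norm at most $C\|h\|_{S_i^+}$, for which $\mu$ in (A.1) is supported on
$$\big(\tau(\phi)\cap[u_c,u_i]\big)\cup\big(\tau(\psi)\cap(u_i,u_d]\big).\tag{A.2}$$

*Proof.* One of $\{u_c,\dots,u_i\}$ and $\{u_{i+1},\dots,u_d\}$ contains $n=rk$ points of $E$. By Condition 2.1 it also contains $r$ points of $F$. So, for either choice of $(\phi,\psi)$, the set (A.2) contains points $t_1<\dots<t_r$.

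Let $p=\pm p_i$ be the element of $\mathcal P$ that equals $\psi-\phi$ on $S_i^+$. Let $q$ vanish before $t_1$, equal $p$ from $t_r$ onwards, and have $Dq$ supported on $\{t_1,\dots,t_r\}$. For $r=1$ take $q=p1_{\ge t_1}$, and otherwise use Lemma C.2. Set $w=q-p1_{\ge u_i}$. Then
$$\phi1_{<u_i}+\psi1_{\ge u_i}+w=\phi+(\psi-\phi-p)1_{\ge u_i}+q .$$
The middle term on the right vanishes for $t\le u_i$ and equals $\psi-\phi-p$ for $t>u_i-r$. Its image under $D$ is therefore $\{D(\psi-\phi)\}1_{>u_i}$. Hence $\mu=Dq$.

The vector $w$ vanishes outside $S_{c:d}$, and its restriction to each region is an atom. If $r=1$, then $|w|\le|p|$, and the choice of $i$ gives $\|w\|^2\le M\|p\|_{S_i}^2$. If $\alpha=1$, then $H=[u_c,u_d]$ has at most $M|S_i|$ points. Lemmas C.2 and C.1 give
$$\|w\|^2\le C|H|\max_Hp^2\le C\|p\|^2_{S_i^+}=C\|h\|^2_{S_i^+}.\qquad∎$$

*Proof of Theorem 2.1.* We claim that, for all $0\le a_0<b_0\le N+1$,
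$$\big|E\cap[u_{a_0},u_{b_0}]\big|\le\big|F\cap(u_{a_0},u_{b_0})\big|+|X_{a_0}|+|X_{b_0}|.\tag{A.3}$$
Suppose that this fails, and put $F_0=F\cap(u_{a_0},u_{b_0})$. Let $\eta\in(0,1)$ be a constant to be chosen. Call a joint $i$ *quiet* if $\|h\|_{S_i^+}^2\le\eta\beta$.

*Step 1: a competitor with fewer changes.* Choose a maximal set of quiet joints in $[a_0+2M,b_0-2M]$ whose mutual distances are at least $2M$. The set may be empty. Together with $a_0$ and $b_0$, these indices cut $[a_0,b_0]$ into blocks $[a,b]$.

For each block let $I=(u_a,u_b]$, adding the point $u_{a_0}$ for the first block. These sets partition $[u_{a_0},u_{b_0}]$. Define
$$g=\hat f-h1_{S_{a:b}}+w_a+w_b .$$
Here $w_a$ is the correction of Lemma A.2 for $(\hat f,f)$ at $a$, and $w_b$ is that for $(f,\hat f)$ at $b$. At $a_0$ and $b_0$ we use zero corrections.

Adding the two identities (A.1) and subtracting $Df$ gives
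$$Dg=(D\hat f)\big(1-1_{(u_a,u_b]}\big)+(Df)1_{(u_a,u_b]}+\mu_a+\mu_b .$$
If one end of the block is a chosen joint, then $b-a\ge2M$, so its window does not reach the other end. By (A.2), every changepoint of $g$ therefore lies in $(E\setminus I)\cup(F_0\cap I)$, apart from points of $X_{a_0}$ for the first block and of $X_{b_0}$ for the last. Thus
$$\hat m-m(g)\ge|E\cap I|-|F_0\cap I|-|X_{a_0}|1\{a=a_0\}-|X_{b_0}|1\{b=b_0\}.$$
Since (A.3) fails, the right-hand sides have a positive sum over the blocks. Fix a block for which the right-hand side is positive. For this block, $m(g)<\hat m$ and $|E\cap I|>|F_0\cap I|$. Write $K=b-a$ and $y=\|h\|_{S_{a:b}}$.

*Step 2: a long block has a large error.* We have
$$K\le|E\cap I|+|F_0\cap I|+1\le2|E\cap I|.$$
So at least $K/2-4M$ indices $j\in[a+2M,b-2M]$ satisfy $u_j\in E$. From these points form at least $K/(4n)-17$ disjoint groups of $2n$ successive points of $E$. At most $K/M=K/(8n)$ of the groups span more than $M$ indices. This leaves at least $K/M-17$ disjoint windows.

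By maximality, no joint $i$ of these windows is quiet. Each corresponding $S_i^+$ lies in $S_{a:b}$, and each time point belongs to at most $r$ of the sets $S_i^+$. Hence $(K/M-17)\eta\beta\le ry^2$, which gives
$$K\beta\le C(\beta+y^2/\eta).\tag{A.4}$$

*Step 3: the contradiction.* Apply Lemma A.1 with $\omega=C\sqrt{\eta\beta}$, and then use Condition 2.2 and (A.4):
$$\begin{aligned}\beta&\le2\langle\xi,h\rangle_{S_{a:b}}-y^2+C\sqrt\eta\,\beta\\&\le2(1-\delta)\sqrt\beta\,y-(1-C\kappa/\eta)y^2+C(\kappa+\sqrt\eta)\beta .\end{aligned}$$
Choose $\eta$ so that $C\sqrt\eta\le\delta/4$, and then $\kappa$ so that $C\kappa/\eta\le\delta/4$. We obtain
$$\beta\le(1-\delta)\big(2\sqrt\beta\,y-y^2\big)+\delta\beta/2\le(1-\delta/2)\beta .$$
This is impossible, so (A.3) holds.

*Step 4: the matching.* For $1\le i\le j\le\hat m$, (A.3) shows that $(\hat\tau_{i-r},\hat\tau_{j+r})$ contains at least $j-i+1$ points of $F$. Let $\nu_i$ be the number of points of $F$ not exceeding $\hat\tau_{i-r}$. Let $t_j$ be the point of $F$ with rank $\max_{1\le i\le j}(\nu_i+j-i+1)$. By the count just given, $t_j$ exists and $t_j<\hat\tau_{j+r}$. Its rank exceeds $\nu_j$, so $t_j>\hat\tau_{j-r}$. Finally, the ranks increase strictly with $j$. ∎

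## Appendix B: Proofs of Section 3

We start with a deterministic bound. Suppose that $1\le a<b\le N$ and that none of $u_a,\dots,u_b$ lies in $F$. The changepoints of $\hat f-h1_{S_{a:b}}$ then lie in $(E\setminus[u_a,u_b])\cup X_a\cup X_b$. Each $h1_{S_i}$ is an atom, so Lemma A.1 gives
$$(b-a+1-2r)\beta\le\sum_{i=a}^{b-1}\big(2\langle\xi,h\rangle_{S_i}-\|h\|^2_{S_i}\big)\le\sum_{i=a}^{b-1}\|\Pi_{S_i}\xi\|^2.\tag{B.1}$$

### B.1 Proof of Proposition 3.1

Choose $k>2r$ and $\delta\in(0,1)$ with
$$(k-2r)(2+\epsilon)>2(k+\gamma),\qquad(1-\delta)^2=\frac{2(1+\gamma)}{2+\epsilon}.$$
Constants $C$ may now depend on $r$, $\epsilon$ and $\gamma$, and $T$ is taken large. Put
$$\rho=\sqrt{2(1+\gamma)\log T},\qquad A=\lceil\log T\rceil,\qquad R=A^{k+2}.$$
Then $\rho\le(1-\delta)\sqrt\beta$. Let $L=\lceil1/(1-\alpha)\rceil$, with $L=\infty$ if $\alpha=1$. The effective length of $S_i$ is $\ell_i=\min(|S_i|,L)$. We call $S_i$ *anchored* at $z$ if $|u_i-z|\le R\ell_i$.

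An anchored region can be specified approximately using $O(\log\log T)$ bits. The aim is to show that every region is either anchored at a point of $\bar F=F\cup\{1,T+1\}$ or carries almost no error. The dyadic approximation used below is standard (Arias-Castro et al., 2005). The fact that a spline with few knots cannot concentrate on an isolated short interval also underlies the iterated-logarithm rates of Shen et al. (2020).

**The good event.** Let $\mathcal G(z)$ consist of the intervals $[z+2^ji,\,z+2^ji')\subset\{1,\dots,T\}$ with $1\le2^j\le T$ and integers $|i|,|i'|\le4AR$. It has at most $Q=(1+\log_2T)(8AR+1)^2$ members, and $\log Q\le C\log\log T$.

For a family $\mathcal I$ of at most $K$ disjoint intervals, let $Z(\mathcal I)^2=\sum_{G\in\mathcal I}\|\Pi_G\xi\|^2$. This is chi-squared with at most $rK$ degrees of freedom. Gaussian concentration gives
$$\mathbb P\big(Z(\mathcal I)>\sqrt{rK}+\sqrt{2y}\big)\le e^{-y}.$$
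By union bounds, each of the following statements fails with probability at most $T^{-\gamma}$.

- **(E1)** $\|\xi\|_*\le\sqrt r+\sqrt{2(2+\gamma)\log T}$.
- **(E2)** $Z(\mathcal I)\le\sqrt{rk}+\sqrt{2(k+\gamma)\log T}$ for every family of $k-1$ adjacent intervals.
- **(E3)** $Z(\mathcal I)\le\rho+C\sqrt{K\log\log T}$ for every $K\ge1$, every $z\in\{1,\dots,T\}$ and every family of at most $K$ disjoint intervals from $\mathcal G(z)$.
- **(E4)** The bound in (E3) also holds when the intervals come from the union of $\mathcal G(z)$ over at most $K+1$ consecutive points $z$ of $\bar F$.

For (E1) and (E2) there are at most $T^2$ and $T^k$ choices. For (E3) and (E4), and each $K$, the intervals come from one of at most $T$ fixed collections, each of size at most $2KQ$. Each collection has at most $(2eQ)^K$ subsets of size at most $K$. Take $y=(1+\gamma)\log T+K\log(4eQ)$ and sum over $K$.

Assume (E1)–(E4) from now on. None of them involves $\beta$ or $\hat f$. Condition 2.1 follows from (E1), (E2), (B.1) and the choice of $k$. By (2.1), every region satisfies $\|h\|_{S_i}^2\le C\beta$.

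**Clusters.** For an integer $s\ge1$, call $u_a,\dots,u_b$, with $1\le a\le b\le N$, an *$s$-cluster* if:

- none of these points lies in $F$;
- $|S_i|\le s$ for $a\le i<b$, while $|S_{a-1}|\ge As$ and $|S_b|\ge As$;
- either $L\ge As$ (a *short* cluster) or $L\le s$ (a *long* cluster).

A cluster has fewer than $k$ points, and each is at distance at least $As$ from $\bar F$. Call a cluster *removable* if it is long, or if it is short and has more than $r$ points.

For a short cluster, $H=[u_a,u_b+r]$ has at most $As$ points, and $\ell_{a-1},\ell_b\ge As$. Lemma C.1 therefore gives
$$\max_Hp_{a-1}^2\le\frac{C\beta}{As},\qquad\text{and, if }\alpha=1,\quad\max_Hp_b^2\le\frac{C\beta}{As}.\tag{B.2}$$

**Lemma B.1.** If $\operatorname{dist}(u_i,\bar F)>R\ell_i$, then $u_i$ belongs to an $s$-cluster with $\ell_i\le s\le A^{k+1}\ell_i$. If this cluster is not removable, then $\|h\|_{S_i}^2\le C_0\beta/A$, for a constant $C_0$.

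We call a region satisfying the last bound *negligible*.

*Proof.* The segment between consecutive points of $\bar F$ that contains $u_i$ consists of at most $k$ regions. Their lengths, together with $L$, are at most $k+1$ numbers. Hence, for some $s=A^j\ell_i$ with $0\le j\le k+1$, none of these numbers lies strictly between $s$ and $As$.

Starting at $u_i$, move left and right across regions of length at most $s$. Within the segment this covers a distance of at most $ks\le R\ell_i$, so it does not reach $\bar F$. The points visited form an $s$-cluster $u_a,\dots,u_b$.

Suppose that this cluster is short and has at most $r$ points. Since $\ell_i\le s<L$, we have $|S_i|\le s$, and so $a\le i<b$. Thus $r\ge2$ and $\alpha=1$.

Extend $h-p_{a-1}$ from $S_{a-1:b+1}$ to $\mathbb Z$, by zero on the left and by $p_b-p_{a-1}$ on the right. The image of this sequence under $D$ is supported on the cluster. Add points $u_b+1,u_b+2,\dots$ if necessary, to make $r$ points in all. Lemma C.2 and (B.2) then give $h_t^2\le C\beta/(As)$ on $S_i$. Summing over at most $s$ points proves the bound. ∎

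**Lemma B.2.** Let $J$ be a union of $K$ consecutive regions. Suppose either that all its non-negligible regions are anchored at one point $z\in\{1,\dots,T\}$, or that each of them is anchored at some point of $\bar F$. Then
$$\langle\xi,h\rangle_J\le\rho\|h\|_J+CK\sqrt{\beta\log\log T}.$$

*Proof.* By (E1), a negligible region contributes at most $\|\xi\|_*\sqrt{C_0\beta/A}\le C\sqrt\beta$.

Let $S_i$ be anchored at $z$, and let $S'$ consist of its first $\min(|S_i|,AL)$ points. If $\alpha<1$ then $\alpha^L\le e^{-1}$, so in all cases
$$\|h\|^2_{S_i\setminus S'}\le e^{-2A}\|h\|_{S_i}^2 .$$
Let $2^j$ be the largest power of two not exceeding $\max(1,\ell_i/A)$. Let $G_i$ be the largest half-open interval in $S'$ with endpoints in $z+2^j\mathbb Z$. These endpoints are within $(R+A)\ell_i\le4AR\,2^j$ of $z$, so $G_i\in\mathcal G(z)$.

If $j=0$, then $G_i=S'$. Otherwise $|S_i|\ge r$ and $|S'\setminus G_i|\le2\ell_i/A$, so Lemma C.1 applies. In both cases $\|h\|^2_{S_i\setminus G_i}\le C\beta/A$. The set $S_i\setminus G_i$ consists of at most two intervals, so it also contributes at most $C\sqrt\beta$.

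By the Cauchy–Schwarz inequality,
$$\langle\xi,h\rangle_J\le Z(\{G_i\})\,\|h\|_J+CK\sqrt\beta .$$
In the first case apply (E3). In the second, anchor each region at a point of $\bar F$ nearest to $u_i$. The set $J$ meets at most $K$ true segments, so these anchors lie among at most $K+1$ consecutive points of $\bar F$, and (E4) applies. The result follows because $\|h\|_J^2\le CK\beta$. ∎

**Lemma B.3.** There is no removable cluster.

*Proof.* Suppose otherwise, and take a removable $s$-cluster $u_a,\dots,u_b$ with $s$ as small as possible. Put $J=S_{a:b}$ if it is short, and $J=S_{a:b+1}$ if it is long.

Consider a region $S_i\subset J$. If $A^{k+1}\ell_i<s$, then $\operatorname{dist}(u_i,\bar F)\ge As>R\ell_i$. By Lemma B.1 and the minimality of $s$, the region is negligible. Otherwise $|u_i-u_a|\le ks\le R\ell_i$, so the region is anchored at $u_a$. Lemma B.2, with $K\le k$, gives
$$2\langle\xi,h\rangle_J-\|h\|_J^2\le\rho^2+C\sqrt{\beta\log\log T}.\tag{B.3}$$

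We now construct $g=\hat f-h1_J+w$ with $m(g)<\hat m$.

If the cluster is short, take $w=p_{a-1}1_J$. By (B.2), $\|w\|^2\le C\beta/A$. Since $g=f+p_{a-1}$ on $S_{a-1:b}$, it has no changepoint in $[u_a,u_b)$. The points of the cluster, of which there are more than $r$, are replaced by at most the $r$ points of $X_b$.

If the cluster is long, then $r=1$ and $\alpha<1$. Let $v$ be the first point of $E\cup\{T+1\}$ after $u_b$, and take
$$w=p_{a-1}1_{[u_a,v)}-p_b1_{[u_{b+1},v)}.$$
Both $S_{a-1}$ and $S_b$ have length at least $AL$, so each of these atoms has squared norm at most $Ce^{-2A}\beta$. We have $g=f+p_{a-1}$ on $S_{a-1:b+1}$ and $g=\hat f+p_{a-1}-p_b$ on $[u_b,v)$. Outside $[u_a,v)$ we have $g=\hat f$. Hence $\tau(g)\subset E\setminus\{u_a,\dots,u_b\}$.

In both cases Lemma A.1 and (B.3) give
$$\beta\le(1-\delta)^2\beta+C\sqrt{\beta\log\log T}+C\beta/\sqrt A .$$
For large $T$ this fails for every $\beta\ge(2+\epsilon)\log T$. ∎

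By Lemmas B.1 and B.3, every region is negligible or anchored at a point of $\bar F$. So Lemma B.2 applies to every $S_{a:b}$. Since $\rho\le(1-\delta)\sqrt\beta$, and $C\sqrt{\beta\log\log T}\le\kappa\beta$ for large $T$, Condition 2.2 holds. This proves Proposition 3.1, and with it Theorem 3.1. ∎

### B.2 Proofs of Proposition 3.2 and Corollaries 3.1 and 3.2

*Proof of Proposition 3.2.* Let $V$ be the set of multiples of $r+1$ in $\{1,\dots,T\}$, and let $F=\{r+1,\dots,T\}\setminus V$. Choose $f$ with $Df=\lambda1_F$. By (2.1),
$$|(Dh)_t|\le2^r\big(\sqrt{2r\beta}+\|\xi\|_*\big).$$
Hence $\mathbb P(F\subset E)\to1$ as $\lambda\to\infty$. On this event, $\hat m\le m^*$ forces $E=F$.

The rows of $D$ indexed by $V$ have disjoint supports and common norm $d$. Thus $Z_t=(Dx)_t/d$, for $t\in V$, are independent standard normal variables. The least residual sum of squares with changes confined to $F$ is $\sum_{t\in V}Z_t^2$. Allowing one more change at $t\in V$ lowers it by $Z_t^2$. So $E=F$ implies $\max_{t\in V}Z_t^2\le\beta$. Since $|V|=\lfloor T/(r+1)\rfloor$, the result follows. ∎

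*Proof of Corollary 3.1.* The upper bound follows from Theorem 3.1, applied for every $\gamma<\epsilon/2$. The lower bounds follow from Proposition 3.2 and
$$\mathbb P(\chi_1^2>\beta)\sim\sqrt{2/(\pi\beta)}\,e^{-\beta/2}\qquad(\beta\to\infty).\qquad∎$$

*Proof of Corollary 3.2.* Choose $\epsilon'\in(2\gamma,\epsilon)$ and put $c=\{(2+\epsilon')/(2+\epsilon)\}^{1/2}<1$. The normal probability of an interval symmetric about zero is largest when the mean is zero. So each event $|(Dx)_t|<c\sigma d\,\Phi^{-1}(3/4)$ has probability at most $2\Phi\{c\Phi^{-1}(3/4)\}-1<1/2$.

If $\hat\sigma<c\sigma$, then at least half of these events occur within some residue class of $t$ modulo $r+1$. The events within a class are independent, so Hoeffding's inequality makes this exponentially unlikely in $T$. Otherwise $\beta/\sigma^2\ge(2+\epsilon')\log T$, and Theorem 3.1 applies to $x/\sigma$. ∎

### B.3 Proofs of Theorem 3.2 and Corollary 3.3

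*Proof of Theorem 3.2.* Take $k=2r+1$, $\delta=1/2$, and $\kappa$ as in Theorem 2.1. If $k$ consecutive points $u_i$ avoided $F$, then (B.1) would give $\beta\le2r\|\xi\|_*^2$. So Condition 2.1 holds when $C_r>2r$. By (2.1),
$$\langle\xi,h\rangle_{S_i}\le\|\xi\|_*\big(\sqrt{2r\beta}+\|\xi\|_*\big)\le\big(\sqrt{2r/C_r}+1/C_r\big)\beta .$$
For large $C_r$ this is at most $\kappa\beta$, which gives Condition 2.2. ∎

*Proof of Corollary 3.3.* The first inequality is Lemma 2.1. For the second, apply Theorem 3.2 with $f$ a minimiser in the definition of $m^{\rm ms}$. For the last statement take $f=\hat f_\beta(y)$, which satisfies $\|x-f\|_*\le(1+\sqrt{2r})\sqrt\beta$ by Lemma 2.1. ∎

## Appendix C: Two lemmas on discrete splines

**Lemma C.1.** Let $p\in\mathcal P$, let $G$ be an interval with $n\ge r$ points, and let $L$ be as in Appendix B.1.

(a) If $r=1$, then $p_t^2\le16\|p\|_G^2/\min(n,L)$ for all $t\ge\min G$.

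(b) If $\alpha=1$, the coefficients of $p$ as a polynomial in $(t-\min G)/n$ are at most $C(r)\|p\|_G/\sqrt n$ in absolute value. Hence $p_t^2\le C(r,M)\|p\|_G^2/n$ for all $t$ within distance $Mn$ of $G$.

*Proof.* (a) The sequence $|p_t|$ is non-increasing. Also $\alpha^j\ge1-j(1-\alpha)\ge1/2$ for an initial run of at least $L/4$ integers $j\ge0$. Thus $\sum_{j<n}\alpha^{2j}\ge\min(n,L)/16$.

(b) Let $b=\lfloor n/r\rfloor\ge n/(2r)$. The interval $G$ contains $b$ disjoint arithmetic progressions with $r$ terms and step $b$. On one of them the sum of $p_t^2$ is at most $\|p\|_G^2/b$. In the rescaled variable its points lie in $[0,1]$ and are at least $1/(2r)$ apart. Lagrange interpolation at these points gives the bound. ∎

The next lemma holds however unevenly the knots are spaced. Its proof uses the discrete form of the positivity of B-splines (Curry and Schoenberg, 1966).

**Lemma C.2.** Let $\alpha=1$, let $p\in\mathcal P$, and let $t_1<\dots<t_r$ lie in an interval $H$. There is exactly one sequence $q$ on $\mathbb Z$ that vanishes before $t_1$, equals $p$ from $t_r$ onwards, and has $Dq$ supported on $\{t_1,\dots,t_r\}$. It satisfies
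$$\max_H|q|\le C(r)\max_H|p|.$$

*Proof.* For $j=1,\dots,r$, choose a non-zero sequence $\mu_j$ supported on $\{t_1,\dots,t_j\}$ and orthogonal to the polynomials of degree at most $j-2$. Its $(j-1)$-fold cumulative sum $\pi_j$ vanishes outside $[t_1,t_j]$.

Differencing a non-zero, finitely supported sequence adds at least one sign change, and $\mu_j$ has at most $j-1$ sign changes. So $\pi_j$ has constant sign. Rescale it to be a probability vector, and set
$$q_j(t)=\sum_{s\le t}\pi_j(s)\binom{t-s+r-j}{r-j}.$$
Then $Dq_j=\mu_j$, and $q_j$ vanishes before $t_1$. From $t_r$ onwards, $q_j$ equals a polynomial $P_j$ of degree exactly $r-j$.

The $P_j$ form a basis of $\mathcal P$. Hence the $q_j$ form a basis of the $r$-dimensional space of sequences that vanish before $t_1$ and whose image under $D$ is supported on $\{t_1,\dots,t_r\}$. This proves existence and uniqueness.

Let $n=|H|$. In the variable $(t-\min H)/n$, the polynomial $n^{j-r}P_j$ has leading coefficient $1/(r-j)!$, and all its coefficients are bounded by $C(r)$. By Lemma C.1(b), the coefficients of $p$ are bounded by $C(r)\max_H|p|$. Solving a triangular system gives
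$$p=\sum_jc_jn^{j-r}P_j,\qquad|c_j|\le C(r)\max_H|p|.$$
Then $q=\sum_jc_jn^{j-r}q_j$, and $0\le n^{j-r}q_j\le2^r$ on $H$. ∎
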